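# On Price Timetables and a Market Size Threshold for Selling Surplus Server Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that guarantees a mean waiting time to its existing customers can sell spare capacity to a second market that is sensitive to price and delay. For a non-preemptive M/G/1 queue with linear demand, the best constant price is known. We ask whether the firm gains by publishing a periodic timetable of prices and waiting time quotes. The market never changes, customers do not shift purchases in time, and prices cannot react to the queue.

Assuming that service times have a finite third moment and that the server may idle, we prove that some timetable earns strictly more if and only if the market size is below a threshold. The threshold lies strictly between two explicit breakpoints of the constant price solution, and both bounds are asymptotically sharp. Revenue can rise more than fivefold. If the service time has an atom, we also show that periodic Poisson arrivals can lower the mean wait of the high priority class without any idling. Thus the Ross–Rolski inequality fails for that class.

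## 1 Introduction

Consider a computing centre that has promised its in-house (primary) users a bound on their mean wait, and sells its remaining capacity to outside (secondary) users. The centre could post one price and one waiting time quote. It could also publish a timetable, in which both depend on the hour. Off-peak tariffs are familiar when demand has peaks. Here it has none.

Sinha, Rangaraj and Hemachandra [11] solved the constant price problem up to a conjecture, which Gupta and Hemachandra [3] settled. There are good reasons to expect that a timetable adds nothing. Revenue is concave in the sales rate, and fluctuating Poisson input cannot reduce total congestion [9]. Moreover, the concavity in the primary guarantee proved in [3] argues against alternating between operating points.

We show that this expectation is right for large markets and wrong for small ones. A primary job cannot be interrupted, so it delays the secondary customers who arrive just after it starts. A timetable lets the firm start primary jobs just before sales fall.

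Our results assume linear demand and a finite third moment of service.

- If idling is allowed, a timetable pays exactly when the market size is below a threshold, for which we give sharp bounds (Theorem 3.2).
- If the service time has an atom, work conserving timetables already approach the upper bound as delay sensitivity grows (Theorem 4.1).
- With a loose primary guarantee, the gain can exceed a factor of five (Section 4.2).

### 1.1 Related literature

The closest works are [3], [4] and [11]. They use the completeness of parametrized priority rules to optimize over all work conserving policies at a constant price. Prices that react to the queue are compared with constant prices in [2] and, for surplus capacity, in [5]. Huang, Guo and Wang [7] show that price cycles can pay in a large market when some customers rely on averaged ratings. In our model all quotes are correct, and cycles pay in small markets.

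Ross [10] conjectured, and Rolski [9] proved, that modulating a Poisson input cannot lower the mean wait in a single server FCFS queue. Heyman [6] gave a case of equality, and a counterexample to the companion conjecture on finite waiting rooms. We use Rolski's argument in Claim 2. Idling in anticipation of an urgent job is classical in deterministic scheduling [8], and deliberate delay serves as a screening device in [1]. We know of no earlier treatment of the present question, or of the high priority counterexample.

## 2 System Description

Primary customers arrive as a Poisson process of rate $p\in(0,1)$. Service times of both classes are independent copies of $X>0$, where $EX=1$ and **$EX^3<\infty$ throughout**. Put $\psi=EX^2/2$. The primary mean wait $W_p$ must not exceed $S_p$. We assume $S_p>\psi p/(1-p)$, so that there is capacity to sell.

A *timetable* consists of a scheduling policy and three nonnegative functions with a common period $T$: a price $\theta(t)$, a quote $S_s(t)$, and the rate $\lambda(t)$ of an independent secondary Poisson stream. The policy is non-preemptive and knows neither future arrivals nor the service times of unstarted jobs. It may use the clock, randomize and idle. We work in periodic steady state, meaning that the system is stationary under shifts by $T$ and has finite mean waits.

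A bar denotes the average over a period, and $\|f\|^2=\overline{f^2}$. Let $W_s(t)$ be the mean wait of a secondary arrival at time $t$. Given the market size $a>0$ and sensitivities $b,c>0$, the problem is

$$\textbf{PT:}\quad R^*=\sup\ \overline{\theta\lambda}$$

subject to $W_p\le S_p$ and, whenever $\lambda(t)>0$,

$$W_s(t)\le S_s(t),\qquad \lambda(t)\le a-b\theta(t)-cS_s(t).$$

Let $L_p,L_s$ be the time-average numbers waiting, and $L=L_p+L_s$. Then

$$bR^*=\sup\{\Pi: L_p\le pS_p\},\qquad \Pi=\overline{a\lambda-\lambda^2}-cL_s, \tag{1}$$

where the supremum is over bounded periodic rates and policies. Indeed, Little's law gives $b\,\overline{\theta\lambda}\le\Pi$. Conversely, quote $W_s(t)$ and charge $(a-\lambda-cW_s)/b$. Wherever this price is negative, close sales and let the server idle through simulated jobs in place of the missing customers. All other waits are unchanged, and revenue is at least $\Pi/b$.

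We may regard each service time as drawn when the service starts. We can therefore keep the start epochs of a policy and reassign them among waiting customers, and service times remain i.i.d. and independent of the arrivals. In particular, in (1) we take each class to be served in order of arrival.

**Constant prices.** Let $\pi_0$ be the work conserving policy that gives priority to the secondary class. At a constant rate $y<1-p$, its values of $L$, $L_s$ and $L_p$ are

$$F(y)=\frac{\psi(p+y)^2}{1-p-y},\qquad F_s(y)=\frac{\psi y(p+y)}{1-y},\qquad F_p(y)=\frac{\psi p(p+y)}{(1-y)(1-p-y)}.$$

The functions $F,F_s$ are convex, and $F_p'>0$. Problem P0 of [3] is PT with constant functions and work conserving policies. By the conservation law and the completeness of delay dependent priorities [3, 4], its value $R_0$ satisfies

$$bR_0=\max_y\ \big\{ay-y^2-c\max\big(F_s(y),\,F(y)-pS_p\big)\big\}, \tag{2}$$

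over $0\le y<1-p$ with $\psi(p+y)/(1-p)\le S_p$.

Let $\ell\in(0,1-p)$ solve $F_p(\ell)=pS_p$, and define

$$a_J=2\ell+cF_s'(\ell),\qquad a_I=2\ell+cF'(\ell),\qquad a(\eta)=(1-\eta)a_J+\eta a_I .$$

The objective in (2) is concave with a kink at $\ell$. This gives three regimes.

| Market size | Optimal constant rate | Range of $S_p$ in [3] |
|---|---|---|
| $a>a_I$ | above $\ell$ | $I^-\cup I$ |
| $a_J\le a\le a_I$ | $\ell$, with policy $\pi_0$ | $I^+$ (or $J^-$ if $I$ is empty) |
| $a<a_J$ | below $\ell$; zero iff $a\le cp\psi$ | $J$, or no sales |

**Question.** For which markets is $R^*>R_0$?

## 3 A proof of the threshold property

Claims 1–3 limit what a timetable can achieve, and Claims 4 and 5 construct profitable ones. Constants $C$ depend only on $p$, $S_p$ and the law of $X$.

Write $m=\bar\lambda$ and $\rho=p+m$. Let $V(t)$ be the total work present. Let $U(t)$ be the residual service time plus the work of waiting secondary customers. Put $v=EV$, $u=EU$ and $q(t)=E[\text{number waiting at }t;\ \text{server idle}]$. A policy is *secondary-first* if a free server immediately starts any waiting secondary customer.

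**Claim 1.** *For every timetable, $\bar v=\rho\psi+L$, $\bar u=\rho\psi+L_s$ and*

$$(1-\rho)L=\psi\rho^2+\overline{(\lambda-m)v}+\bar q. \tag{3}$$

*For a secondary-first policy, $W_s=u$ almost everywhere, and*

$$(1-m)(L_s-F_s(m))=\overline{(\lambda-m)u}. \tag{4}$$

*Proof.* The average residual service time is $\rho\psi$, and each waiting job has mean work one. This gives $\bar v$ and $\bar u$.

Reassign the starts in global order of arrival, which preserves $L$, $v$ and $q$. A customer now waits for the work found on arrival, plus any idling in the meantime. Summing over the Poisson arrivals gives $L=\overline{(p+\lambda)v}+\bar q$, and (3) follows.

Under a secondary-first policy, a secondary arrival waits exactly $U$. So $L_s=\overline{\lambda u}$, and (4) follows. ∎

**Claim 2.** *For every timetable, $\rho<1$, $L\ge F(m)$ and $W_p\ge\psi\rho/(1-p)$.*

*Proof.* For the first two statements we follow Rolski [9]. Serve in global order of arrival, and let $\Lambda(t)=\int_0^t(p+\lambda)$. A typical customer arrives at $\Lambda^{-1}(\Theta)$, with $\Theta$ uniform on $[0,\rho T)$. Its $n$th predecessor arrives at $\Lambda^{-1}(\Theta-\gamma_n)$, where $(\gamma_n)$ is an independent unit Poisson process. Its wait is at least

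$$\sup_{n\ge0}\big[X_1+\dots+X_n-\Lambda^{-1}(\Theta)+\Lambda^{-1}(\Theta-\gamma_n)\big].$$

The function $\Lambda^{-1}(z)-z/\rho$ is periodic. Jensen's inequality in $\Theta$ therefore bounds the mean wait below by $E\sup_n[X_1+\dots+X_n-\gamma_n/\rho]$. This is the M/G/1 mean wait at rate $\rho$, which is infinite if $\rho\ge1$.

A primary arrival sees time averages. It waits at least for the job in service and the primary jobs ahead of it, so $W_p\ge\rho\psi+pW_p$. ∎

The next claim is the main estimate. Put $\delta=\lambda-\ell$ and

$$\mathcal E_\eta=(1-\eta)\big[L_s-F_s(\ell)-F_s'(\ell)\bar\delta\big]+\eta\big[L-F(\ell)-F'(\ell)\bar\delta\big].$$

Claim 2 and convexity give $\mathcal E_1\ge0$.

**Claim 3.** *For every timetable and every $0<\eta\le1$,*

$$\mathcal E_\eta\ge-C\,\frac{1-\eta}{\eta}\,\|\delta\|^2 .$$

*Proof.* It suffices to prove $\mathcal E_\eta\ge-C\|\delta\|^2/\eta$. For $\eta>1/2$, the factor $1-\eta$ then follows from $\mathcal E_\eta=2(1-\eta)\mathcal E_{1/2}+(2\eta-1)\mathcal E_1$.

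*Step 1: two reductions.* Let $\epsilon=(1-p-\ell)/2$. Thin the secondary stream to rate $\min(\lambda,\ell+\epsilon)$, and idle through the removed jobs. None of $L_s$, $L$ and $\|\delta\|$ increases. The mean rate falls by $\overline{(\delta-\epsilon)^+}\le\|\delta\|^2/(4\epsilon)$, so $\mathcal E_\eta$ rises by at most $C\|\delta\|^2$. Hence we may assume $\lambda\le\ell+\epsilon$.

Next, reassign each start to a secondary customer whenever one is waiting. This preserves $L$ and does not increase $L_s$. Hence we may assume that primary jobs start only when $U=0$.

*Step 2: the policy $\pi_0$.* Obtain the systems with rates $\lambda$ and $\ell$ by thinning the input of a stationary M/G/1 queue of load $1-\epsilon$. Their values of $U(t)$ are at most its workload. They agree unless its current busy period contains an arrival kept by just one of them, and such arrivals have rate $|\delta|$. With $u_0=\psi(p+\ell)/(1-\ell)$, this gives

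$$|u(t)-u_0|\le\int_0^\infty|\delta(t-r)|\,\phi(r)\,dr. \tag{5}$$

Here $\phi(r)$ is the expected dominating workload at time $r$ after an arrival, counted only if the queue has not yet emptied. The expected area under the workload until emptying, from level $z$, is $O(1+z^2)$. The stationary workload has a finite second moment because $EX^3<\infty$. So $\phi$ is integrable, and $\|u-u_0\|\le C\|\delta\|$.

Now combine $L_s=\ell\bar u+\overline{\delta u}$ with $\bar u=\rho\psi+L_s$ and $F_s'(\ell)=(u_0+\ell\psi)/(1-\ell)$. The result is $(1-\ell)\mathcal E_0=\overline{\delta(u-u_0)}$. Therefore

$$\mathcal E_\eta(\pi_0)\ge-C\|\delta\|^2. \tag{6}$$

We also need the intensity $\chi(t)$ of primary starts under $\pi_0$. Let $\Sigma_n=X_1+\dots+X_n$, and let $B(r)$ be the probability that the server is busy at $r$. Consider a busy period begun at $r$ by class $i$. Let $\omega_n^i(r)$ be the probability, given its first $n$ service times, that it has an $(n+1)$st service and that this service is primary. With $\lambda_p=p$ and $\lambda_s=\lambda$,

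$$\chi(t)=\sum_{i\in\{p,s\}}\sum_{n\ge0}E\big[\big(\lambda_i\,(1-B)\,\omega_n^i\big)(t-\Sigma_n)\big]. \tag{7}$$

We have $\omega_n^i\le\omega_n^+$, the conditional probability that a dominating busy period has an $(n+1)$st service. Since $\sum_nE\omega_n^+=1/\epsilon$, it follows that $\chi\le1/\epsilon$.

*Step 3: the cost of a primary start.* Return to the given policy. Let $U^0$ be the workload of a work conserving queue fed by the secondary stream alone, and let $D(s,t]$ be its idle time in $(s,t]$. If primary job $j$ starts at $t_j$ and has service time $X_j$, then

$$U(t)\ge U^0(t)+\sum_{t_j\le t}\big(X_j-D(t_j,t]\big)^+, \tag{8}$$

with equality for secondary-first policies. To see this, note that $U^0(t_j)=U(t_j-)=0$. A work conserving queue started there with work $X_j$ and fed by the secondary stream has workload $U^0+(X_j-D)^+$. This is a lower bound for $U$, so the $j$th term vanishes by the next primary start.

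Let $\tau(t,z)$ be the time that the secondary-only queue takes to empty from work $z$ at time $t$, and put $f(t,z)=E\tau(t,z)$. Given the past at $t_j$, the $j$th term in (8) has expected integral $K(t_j)$, where

$$K(t)=E\int_0^Xf(t,z)\,dz .$$

Run $\pi_0$ on the same customers, with start times $t_j^0$. Then $t_j\ge t_j^0$. Indeed, $t_j^0$ is the first time from job $j$'s arrival onwards at which a work conserving server has cleared all secondary jobs and all earlier primary jobs.

Let $E_p$ denote the average over primary customers. Claim 1 and (8) give

$$L_s-L_s(\pi_0)\ge pE_p[K(t_j)-K(t_j^0)],\qquad L_p-L_p(\pi_0)=pE_p[t_j-t_j^0].$$

Define $g(t)=\sup_{r\ge0}[K(t)-K(t+r)-\eta r]\ge0$. Then

$$\mathcal E_\eta\ge\mathcal E_\eta(\pi_0)-\overline{\chi g}\ge\mathcal E_\eta(\pi_0)-\bar g/\epsilon. \tag{9}$$

*Step 4: $K$ is nearly constant.* Wald's identity gives $f(t,z)=z+\int_0^\infty\lambda(t+r)P(\tau>r)\,dr$. Hence

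$$e(t,z):=f(t,z)-\frac z{1-\ell}=\frac1{1-\ell}\int_0^\infty\delta(t+r)\,P(\tau(t,z)>r)\,dr .$$

Dominate $\tau$ by the emptying time at rate $\ell+\epsilon$. Minkowski's inequality gives $\|e(\cdot,z)\|\le Cz\|\delta\|$. So $k=K-\psi/(1-\ell)$ satisfies $\|k\|\le C\|\delta\|$.

By the strong Markov property, $f$ is Lipschitz in $z$ with constant $1/(1-\ell-\epsilon)$. If $Y$ is the secondary work arriving in $(t,t+h]$, then

$$f(t,z+h)=h+Ef(t+h,z+Y).$$

Thus $f$ and $K$ are Lipschitz in $t$. Integrate this identity over $z\in[0,X]$, take expectations and expand to first order in $h$. With $X'$ an independent copy of $X$, we get, almost everywhere,

$$\begin{aligned}K'(t)&=Ef(t,X)-1-\lambda(t)E\int_0^X[f(t,z+X')-f(t,z)]\,dz\\&=-\frac{\delta(t)}{1-\ell}+Ee(t,X)-\lambda(t)E\int_0^X[e(t,z+X')-e(t,z)]\,dz .\end{aligned}$$

Hence $\|k'\|\le C\|\delta\|$.

*Step 5: the bound on $\bar g$.* The function $g$ is periodic and Lipschitz. Almost everywhere, $g'=k'+\eta$ on $\{g>0\}$ and $g'=0$ on $\{g=0\}$. Therefore $\|g'\|^2=\overline{g'(k'+\eta)}=\overline{g'k'}$, so $\|g'\|\le\|k'\|$. Since $\overline{gg'}=0$,

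$$\eta\bar g=-\overline{gk'}=\overline{g'k}\le\|k'\|\,\|k\|\le C\|\delta\|^2 .$$

Together with (6) and (9), this proves the claim. ∎

We now turn to constructions. A *sale* is a bounded function $\xi\ge-\ell/2$ supported on $[0,H]$ with $\int\xi=0$, together with a hold length $h\in[0,H]$. It adds $\xi$ to the secondary rate, and primary customers arriving in $[0,h)$ are not started before $h$. Otherwise the server follows $\pi_0$.

Apply one sale to the stationary system with rate $\ell$ and load $\rho_0=p+\ell$. Let $\chi(dt)$ be the mean measure of primary starts and $B(t)$ the busy probability. Put $\Xi(t)=\int_0^t\xi$ and

$$M=\int\Xi\,(B-\rho_0)\,dt,\qquad \Gamma=\frac{\int\Xi\,(\chi(dt)-p\,dt)-M}{1-\ell},\qquad Z=\frac{M+ph^2/2}{1-\rho_0}.$$

**Claim 4.** *Repeat a sale with period $T$ on the base rate $m=\ell-\sigma/T$, where $\sigma\ge0$. As $T\to\infty$,*

$$T(L_s-F_s(m))\to-\Gamma,\qquad 0\le\limsup T(L-F(m))\le Z .$$

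*Consequently, $R^*>R_0$ at $a=a(\eta)$, $0\le\eta\le1$, whenever*

$$c\,[(1-\eta)\Gamma-\eta Z]>\textstyle\int\xi^2 . \tag{10}$$

*Proof.* The workload is at most that of a work conserving queue $V^+$ with secondary rate $\ell+\xi^+$, in which hold time counts as additional work. Split its unit speed into $1-\epsilon$ and $\epsilon$. For $T\ge6H$ and $-T/2\le t\le0$, Loynes' formula gives

$$V^+(t)\le V_1(t)+\sup_{n\ge0}\,(Y_1+\dots+Y_n-n\epsilon T/3). \tag{11}$$

Here $V_1$ is the stationary workload at arrival rate $\rho_0$ and speed $1-\epsilon$, and the $Y_i$ are the i.i.d. amounts of extra work from earlier sales. The mean of the last term tends to zero. So for large $T$ the dominating queue is stable with finite mean, and its emptying times define the periodic steady state.

The stationary system with rate $\ell$ is also dominated by $V^+$. By (11), the probability that $V^+$ empties in $[-r,0]$ tends to one as $r\to\infty$, uniformly in large $T\ge2r$. For fixed $r$, the periodic and single-sale systems have the same arrivals in $[-r,H]$ with probability tending to one. So on $[0,H]$ the first converges to the second in total variation. The number of starts there is dominated by a renewal count, so $\chi$ converges as well as $B$.

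In the periodic system, $du=(m+\xi-B)\,dt+\chi(dt)$ and $dv=(p+m+\xi-B)\,dt$. Integrate by parts and use $\int\Xi\xi=0$ to get

$$\textstyle\int\xi u\to-(1-\ell)\Gamma,\qquad \int\xi v\to M .$$

Also $q(t)\le pt$ on $[0,h)$, and $q=0$ in the rest of the period. The limits follow from (3), (4) and Claim 2.

Now assume (10), which forces $\Gamma>0$, and take $\sigma$ slightly above $(\Gamma+Z)/F_p'(\ell)$. Then $\limsup T(L_p-pS_p)<0$, so the guarantee holds for large $T$. Since $a-2\ell-cF_s'(\ell)=c\eta F_p'(\ell)$,

$$T(\Pi-bR_0)\to c\Gamma-c\eta\sigma F_p'(\ell)-\textstyle\int\xi^2>0 .\qquad∎$$

**Claim 5.** *Given $A,w>0$, let $A'=\min(A,\ell/2)$, $h=w$ and $H=w+Aw/A'$. Let $\xi=A$ on $[0,w)$ and $\xi=-A'$ on $[w,H]$. Then $\int\xi^2\le2A^2w$. As $w\to0$, uniformly for bounded $A$,*

$$\Gamma=\frac{p(1-\rho_0)+o(1)}{2(1-\ell)}\,Aw^2,\qquad Z=\frac{p+o(1)}{2(1-\rho_0)}\,w^2 .$$

*Proof.* We have $H=O(w)$ and $0\le\Xi\le Aw$. The stationary residual service time has a bounded density on $(0,\infty)$. So an arrival or completion occurs in $[0,H]$ with probability $O(w)$. Hence $B=\rho_0+O(w)$ and $M=O(Aw^3)$, which gives $Z$.

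Couple the systems with and without the sale. Call the outcome bad if $[0,H]$ contains any of the following, counting events in either system:

- two arrivals;
- an arrival and the end of the service in progress at time $0$;
- an entire service.

This has probability $O(w^2)+O(w)P(X\le H)=o(w)$. Each start after the first requires a service shorter than $H$, so the expected number of starts on the bad event is also $o(w)$.

On the complement, the primary starts of the two systems coincide, with one exception. A primary customer who finds the system empty during $[0,w)$ is postponed to $w$. Without the sale, primary starts have rate $p$ and these customers have rate $p(1-\rho_0)$. Therefore

$$\int\Xi\,(\chi(dt)-p\,dt)=p(1-\rho_0)\int_0^wA(w-t)\,dt+o(Aw^2).\qquad∎$$

We first dispose of large markets, which include the range of the conjecture in [3].

**Theorem 3.1.** *If $a\ge a_I$, every feasible timetable earns at most $R_0-\|\lambda-m\|^2/b$.*

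*Proof.* By Claim 2, $m$ is feasible in (2) and $L_s\ge F(m)-pS_p$. For any $a$, this gives

$$\Pi\le\Phi(m)-\|\lambda-m\|^2,\qquad \Phi(y)=ay-y^2-c(F(y)-pS_p). \tag{12}$$

The function $\Phi$ is concave and $\Phi'(\ell)=a-a_I\ge0$. Its maximum over the feasible rates is therefore attained at some $y\ge\ell$, where it equals the objective in (2). ∎

**Theorem 3.2.** *Fix $p$, $S_p$ and the law of $X$ as in Section 2, with idling allowed. For each $c>0$ there is $\eta^*(c)\in(0,1)$ such that, for all $a,b>0$,*

$$R^*>R_0\iff a<a_J+\eta^*(c)\,(a_I-a_J).$$

*The function $\eta^*$ is nondecreasing, and*

$$\frac{\min(c,1)}{C}\le\eta^*(c)\le\frac{Cc}{1+Cc},\qquad \lim_{c\to\infty}\eta^*(c)=1 .$$

*Proof.* Theorem 3.1 covers $a\ge a_I$. We treat the remaining values in three cases.

***Case 1:*** $a=a(\eta)$ with $0\le\eta\le1$.

Here $bR_0=\Phi(\ell)$ and $\Phi'(\ell)\le0$. By (12), any feasible pair of rate and policy with $\Pi>bR_0$ has $m<\ell$. Its gain $\Pi-bR_0$ is affine in $a$ with slope $m-\ell<0$. So the set of $\eta$ with $R^*>R_0$ has the form $[0,\eta^*)$.

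Direct substitution gives

$$\Pi-bR_0=-\|\delta\|^2-c\,\mathcal E_\eta-c\eta\,(pS_p-L_p). \tag{13}$$

At fixed $\eta$, a positive gain stays positive when $c$ increases. So $\eta^*$ is nondecreasing. By Claim 3, the gain is at most zero when $Cc(1-\eta)\le\eta$. This is the upper bound on $\eta^*$.

For the limit, fix $\eta<1$ and choose $A$ with $(1-\eta)(1-\rho_0)^2A>\eta(1-\ell)$. By Claim 5, $(1-\eta)\Gamma>\eta Z$ for some small $w$. Then (10) holds for all large $c$.

For the lower bound, Claim 5 lets us fix $w$ and positive constants $C_1,C_2$ such that $\Gamma\ge C_1A$ and $Z\le C_2$ for all $A\le\ell/2$. For small $c$, take $A=cC_1/(8w)$. If $\eta\le1/2$, the left side of (10) minus the right side is at least $c(C_1A/4-\eta C_2)$. This is positive when $\eta$ is below a constant multiple of $c$. Monotonicity extends the bound to all $c$. In particular, $\eta^*>0$.

***Case 2:*** $cp\psi<a<a_J$.

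The optimal constant rate $y\in(0,\ell)$ solves $a=2y+cF_s'(y)$. Tighten the guarantee to $F_p(y)/p$. This preserves $R_0$ and puts us in Case 1 with $\eta=0$.

***Case 3:*** $a\le cp\psi$, so that $R_0=0$.

Use base rate zero and a hold of length $h\ge1$, and sell at rate $A$ during $[h-1,h)$. The bound (11) still applies, with $\ell=0$. While sales are open,

$$u(t)\le E(V(0)-h+1)^++A\le E(V_1-h+1)^++A+o(1)\qquad(T\to\infty).$$

Choose $h$ large, $A$ small and then $T$ large. Then $A+cu(t)<a$ while sales are open, so $\Pi>0$. By (3) and (11), $L\to F(0)<pS_p$, so the guarantee holds for large $T$. ∎

**Remark 1.** The relative position $\eta^*$ tends to $0$ as $c\to0$ and to $1$ as $c\to\infty$. So neither $a_J$ nor $a_I$ can be moved inwards by a fixed fraction of the gap, for any service law with a finite third moment. Also, a constant price that leaves the primary guarantee slack is never optimal in PT.

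## 4 Timetables and the service-provider's revenue

The timetables above idle the server, and their gains are small because sales are rare. We now show that idling is sometimes unnecessary, and that gains can be large.

### 4.1 Work conserving timetables

If the service time has an atom, a burst of secondary arrivals causes a burst of primary starts exactly one service time later. The firm can arrange for sales to fall just after this echo.

**Theorem 4.1.** *Suppose that $P(X=x_0)>0$ for some $x_0$.*

*(a) For every $m\in(0,1-p)$, there is a periodic rate with mean $m$ for which $L_s<F_s(m)$ under $\pi_0$.*

*(b) For every $\eta\in[0,1)$ and all sufficiently large $c$, some feasible timetable using $\pi_0$ earns more than $R_0$ at $a=a(\eta)$.*

*Proof.* Let $A=\min(\ell/2,\epsilon)$ and $w<x_0/3$. Use the sale with $h=0$ and $\xi=\Xi'$, where

$$\Xi(t)=A\,(w-|t-w|)^++A\,(w-|t-x_0|)^+ .$$

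The sale changes the input with probability $O(w)$. So in (7), $B$ and each $\omega_n^i$ differ from their constant-rate values by $O(w)$, uniformly. In particular, $M$ and $Z$ are $O(w^3)$.

Since $\omega_n^i\le\omega_n^+$, dominated convergence in (7) gives, uniformly in $t$,

$$\chi(t)=p+(1-\rho_0)\int\xi(t-r)\,\nu(dr)+o(1).$$

Here $\nu=\sum_nE[\omega_n^s;\ \Sigma_n\in\cdot\,]$, evaluated at the constant rate. This measure is finite, $\nu\{0\}=0$, and

$$\nu\{x_0\}\ge P(X=x_0)\,e^{-\ell x_0}(1-e^{-px_0})>0 .$$

The function $\kappa(r)=\int\Xi(t)\xi(t-r)\,dt$ is $O(w^2)$. For $r\ge0$, it vanishes unless $r\le2w$ or $|r-x_0|\le3w$. Also $\kappa(x_0)=A^2w^2/2$. Hence

$$\Gamma=\frac{(1-\rho_0)\,\nu\{x_0\}\,A^2}{2(1-\ell)}\,w^2+o(w^2).$$

Part (a) follows from Claim 4 with $\ell=m$ and $\sigma=0$.

For (b), fix $w$ so small that $(1-\eta)\Gamma>\eta Z$. Then (10) holds for large $c$. It remains to check that prices are nonnegative, so that no simulated jobs are needed. We have $u_0<F_s'(\ell)$. By (5) and the integrability of $\phi$, $\sup u\le F_s'(\ell)$ for small $w$ and large $T$. Thus $\lambda+cu\le2\ell+cF_s'(\ell)\le a$. ∎

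### 4.2 Revenue under a loose guarantee

**Theorem 4.2.** *With idling allowed,*

$$\lim_{S_p\to\infty}bR^*\ \ge\ (1-p)\max_{0\le y<1}\Big\{ay-y^2-\frac{c\psi y^2}{1-y}\Big\}.$$

*Proof.* Fix $y<1$ and $\alpha<1-p$. During the first $\alpha T$ time units of each period, sell at rate $y$ and start only secondary jobs. For the rest of the period, close sales and use $\pi_0$.

We first show that $L_p<\infty$ for large $T$. Let $Y_n$ be the work arriving in period $n$, and $Y_n^p$ its primary part. Let $O_n$ be the work left at the close of sales in a queue fed only by that period's secondary jobs, so that $EO_n\le\psi y/(1-y)$. If $V(nT)>T$, the server idles only while sales are open and that queue is empty. Hence

$$V((n+1)T)\le\max\{V(nT)+Y_n^p+O_n-(1-\alpha)T,\ \ T+Y_n\}.$$

The inputs of this recursion are i.i.d. with finite variance, and its drift is negative for large $T$. So the mean workload stays bounded. From any bounded workload, a long enough interval without arrivals empties the system. Thus a periodic steady state with finite mean waits exists.

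The policy is secondary-first, so (8) holds with equality, and at most one term of the sum is nonzero. Condition on the secondary input. On the clock $D$, consecutive primary starts are at least one service time apart. The expected number of starts in a unit interval of that clock is therefore bounded by a renewal constant. So the sum in (8) has second moment at most a constant times $\sum_{n\ge0}E[((X-n)^+)^2]<\infty$. Also $U^0$ is dominated by the stationary M/G/1 workload at rate $y$. Hence $EU(0)^2$ is bounded uniformly in $T$.

While sales are open, $U$ is an M/G/1 workload started from $U(0)$, so

$$\int_0^{\alpha T}u\,dt\le\frac{\alpha T\psi y}{1-y}+\frac{EU(0)^2}{2(1-y)} .$$

Therefore $\Pi\ge\alpha[ay-y^2-c\psi y^2/(1-y)]-O(1/T)$. Let $S_p\to\infty$, then $T\to\infty$, and then $\alpha\uparrow1-p$. ∎

For example, take exponential service, $p=0.8$, $a=c=0.1$ and $b=1$. Since $F_s(y)\ge0.8y+1.8y^2$, for every $S_p$ we have

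$$R_0\le\max_y\,(0.02y-1.18y^2)<8.5\times10^{-5}.$$

Theorem 4.2 with $y=0.045$ gives $R^*>4.5\times10^{-4}$ for large $S_p$. The timetable earns more than five times as much.

## 5 Discussion

In large markets, the constant operating point of [3] and [11] remains optimal against all periodic timetables and idling policies. Below a single threshold in market size it is strictly suboptimal, even though nothing in the market varies with time.

We have not found a closed form for $\eta^*(c)$, or the best timetable below the threshold. We also leave open whether a work conserving timetable can pay when the service law has no atoms. For exponential service, a natural first step is to decide whether Rolski's inequality holds for the high priority class.
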